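\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ve}{\varepsilon}
\newcommand{\veb}{\varepsilon_{\mathrm{bias}}}
\newcommand{\hp}{\widehat\pi}
\newcommand{\dta}{\Delta\tau}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Continuous-Time Policy Gradient with Inexact Updates:\\ A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient methods for controlled diffusions take finite steps within a parametric family, guided by an inexact critic. Hernandez, Qing, Zhou and Zhu proved that, with entropy regularization, such updates converge geometrically up to an error set by the critic and by the regression onto the policy score. We give a short, self-contained proof of their theorem, with the same rate and error terms, under weaker hypotheses. The central step is a pointwise identity for two consecutive policy densities. It gives a one-step inequality that involves no parametrization and also yields exponential convergence of the policy gradient flow. The proof uses no derivative of the stochastic flow, no growth bound on derivatives of the value function, and no policy gradient formula.
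\end{abstract}

\section{Introduction}

In continuous-time reinforcement learning, an agent steers a diffusion with a randomized feedback policy and is rewarded for both performance and entropy \cite{WZZ}. An actor--critic method improves the policy by moving its logarithm in the direction of the advantage function. In practice the advantage is estimated, the direction is projected onto a parametric family, and the step has positive length.

Hernandez, Qing, Zhou and Zhu \cite[Theorem 4.3]{HQZZ} account for all three effects, for nonlinear dynamics with unbounded coefficients. Let $\cE_n$ be the optimality gap of the $n$th policy plus a weighted relative entropy between the optimal policy and that policy. They prove
\[
\cE_n\le(1-\lambda\dta)^n\cE_0+\frac{2\ve_1}{\beta}+\frac{\ve_2}{\lambda\beta},
\]
where $\lambda$ is the entropy weight, $\beta$ the discount rate, $\dta$ the step size, and $\ve_1,\ve_2$ measure the approximation errors.

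Their proof has two layers. The first estimates two derivatives of the stochastic flow, deduces growth bounds for two derivatives of the value function, and obtains a performance difference lemma. The second expands both the policy and its logarithm to second order in the parameter, proves that the score is centered, and applies a three-point identity for relative entropy. This leaves four remainders to estimate. The purpose of this paper is to show that most of the work in both layers can be avoided.

\subsection*{Our contribution}

We reprove the bound above in full (Theorem~\ref{thm:main}). The Lyapunov functional, the use of the performance difference lemma, and the absorption of the second-order error into the Fisher form are those of \cite{HQZZ}. We simplify the argument in three ways.

First, we compare consecutive policies through the pointwise identity \eqref{eq:key}. Its only remainders are two Taylor remainders of the scalar exponential function, and they obey the same bound. It replaces the parametric expansion of the density, the centering of the score, the three-point identity, and the separate estimates of relative entropies.

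Second, we never estimate the growth of the derivatives of the value function. Only the growth of the advantage matters, and this is already contained in the hypotheses on the errors. It then suffices to know that the value function is $C^2$, which follows from the classical Dirichlet problem on balls. The stochastic flow disappears from the proof, along with the hypotheses that controlled it.

Third, the same one-step inequality proves the other convergence result of \cite{HQZZ}, for the policy gradient flow (Theorem~\ref{thm:flow}). The original proof differentiates the objective, which requires a policy gradient theorem and continuity of the occupancy measure. Ours requires neither.

Beyond It\^o calculus, we cite only textbook facts on stochastic differential equations and linear elliptic equations. They are stated in Section~\ref{sec:adv} and Appendix~\ref{app:proof}.

\subsection*{Related work}

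\paragraph{Advantage and performance difference.}
The performance difference lemma goes back to \cite{KL}. For diffusions, the advantage rate is studied in \cite{JZ}, and the lemma appears in \cite{ZTY}; see also \cite{SSZ} for exit-time problems and \cite{HQZZ} for the unbounded setting used here. Our proof of it is the usual verification argument, with localization.

\paragraph{Discrete-time policy optimization.}
Regression of the advantage on the score underlies the natural policy gradient \cite{Kakade}. Smoothness of $\log\pi^\theta$ is used to track the relative entropy to a comparison policy in \cite{AKLM}, and with entropy regularization in \cite{CHS}. A Lyapunov functional of the form ``gap plus relative entropy'' appears in \cite{Lan}. Flows with gradient errors are treated in \cite{KLSSZ}.

\paragraph{Convergence for controlled diffusions.}
Exponential convergence of a mirror descent flow is proved in \cite{SSZ}. The recent paper \cite{YDT} analyzes a proximal method in function space, with bounded coefficients and no hypotheses on the iterates; it does not cover the parametrized updates considered here. Schauder theory is a standard tool for policy evaluation, as in \cite{HWZ,TWZ}. We know of no proof of Theorem~\ref{thm:main} other than that of \cite{HQZZ}.

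\section{Continuous-time reinforcement learning}\label{sec:setting}

States lie in $\St=\R^d$ and actions in a Borel set $\A\subseteq\R^m$ with reference measure $\nu$. The model consists of a drift $b(s,a)\in\R^d$, a diffusion matrix $\sigma(s,a)\in\R^{d\times d'}$, a reward $r(s,a)$, an initial law $\rho_0$, and constants $\beta,\lambda>0$. Put $\Sigma=\sigma\sigma^\top$. A policy is a family of probability densities $\pi(\cdot|s)$ with respect to $\nu$, and $\Pi$ is the class of admissible policies. Set
\[
b^\pi=\int_\A b\,\pi\,\rd\nu,\qquad
\Sigma^\pi=\int_\A\Sigma\,\pi\,\rd\nu,\qquad
\sigma^\pi=(\Sigma^\pi)^{1/2},\qquad
r^\pi_\lambda=\int_\A(r-\lambda\log\pi)\,\pi\,\rd\nu .
\]
We write $\E^\pi_s$ for expectation when the state solves
\begin{equation}\label{eq:sde}
\rd s_t=b^\pi(s_t)\,\rd t+\sigma^\pi(s_t)\,\rd W_t,\qquad s_0=s.
\end{equation}
The value function, the objective and the discounted occupancy measure are
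\[
V^\pi(s)=\E^\pi_s\int_0^\infty e^{-\beta t}r^\pi_\lambda(s_t)\,\rd t,\qquad
J[\pi]=\int_\St V^\pi\,\rd\rho_0,\qquad
\rho^\pi(B)=\beta\int_\St\E^\pi_s\int_0^\infty e^{-\beta t}\mathbf 1_B(s_t)\,\rd t\,\rho_0(\rd s).
\]
Two abbreviations are used throughout:
\[
M(s,a):=1+|s|+|a|,\qquad
\av{f}_{\pi,\hp}:=\int_\St\int_\A f(s,a)\,\pi(a|s)\,\nu(\rd a)\,\rho^{\hp}(\rd s).
\]
Thus the first subscript governs the action and the second governs the state.

\paragraph{Overview.}
Section~\ref{sec:adv} gives the standing assumption and the performance difference lemma. Section~\ref{sec:conv} proves the one-step inequality and both convergence theorems. The appendix checks that our assumptions follow from those of \cite{HQZZ} and proves Proposition~\ref{prop:adv}.

\section{Advantage function and performance difference}\label{sec:adv}

\begin{assumption}\label{ass:model}
The model and every $\pi\in\Pi$ satisfy the following.
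\begin{enumerate}
\item[(i)] \emph{Model coefficients.} The functions $b,\sigma,r$ are continuous, $b$ and $\sigma$ are locally Lipschitz in $s$ for each $a$, and for some $C,\underline\theta>0$,
\[
|b|+\|\sigma\|\le CM,\qquad |r|\le CM^2,\qquad \Sigma\succeq\underline\theta I_d .
\]
\item[(ii)] \emph{Policies.} The density $\pi$ is positive and continuous, with
\[
|\log\pi|\le C_\pi M^2,\qquad \int_\A M^8\pi\,\rd\nu\le C_\pi(1+|s|)^8 .
\]
\item[(iii)] \emph{Averaged dynamics.} The functions $b^\pi,\sigma^\pi,r^\pi_\lambda$ are locally Lipschitz, $\rho_0$ has a finite eighth moment, and for some $\kappa_\pi\in[0,\beta)$,
\begin{equation}\label{eq:rate}
\E^\pi_s(1+|s_t|)^8\le C_\pi(1+|s|)^8e^{\kappa_\pi t}.
\end{equation}
\end{enumerate}
\end{assumption}

We call a family of policies \emph{uniform} if the same $C_\pi$ and the same $\kappa_\pi<\beta$ serve for all its members.

By Jensen's inequality, the two eighth-moment bounds also hold with any smaller positive exponent in place of $8$. Hence $b^\pi$ and $\sigma^\pi$ grow at most linearly, while $r^\pi_\lambda$ and $V^\pi$ grow at most quadratically. Moreover,
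\begin{equation}\label{eq:moment}
\av{M^8}_{\pi,\hp}\le\frac{\beta\,C_\pi C_{\hp}}{\beta-\kappa_{\hp}}\int_\St(1+|s|)^8\rho_0(\rd s)<\infty ,
\end{equation}
and this bound is uniform over a uniform family.

We use the following standard facts \cite[Chapter 2]{Mao}. A stochastic differential equation with locally Lipschitz coefficients of linear growth, started at a point, has a unique global strong solution $X$. For all $p\ge2$ and $T>0$,
\begin{equation}\label{eq:standard}
\E\sup_{t\le T}|X_t|^p<\infty,\qquad\text{and}\qquad \E|X_t-X_0|^4=O(t^2)\quad\text{as }t\to0 .
\end{equation}

Let $[\cL V](s,a)=b(s,a)\cdot\nabla V(s)+\frac12\Sigma(s,a):\nabla^2V(s)$, and let $\cL^\pi V=\int_\A[\cL V]\,\pi\,\rd\nu$ be the generator of \eqref{eq:sde}. To define the advantage, freeze an action $a$ and let $X$ solve $\rd X_t=b(X_t,a)\,\rd t+\sigma(X_t,a)\,\rd B_t$ with $X_0=s$. As in \cite{HQZZ}, put
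\begin{equation}\label{eq:limit}
A^\pi(s,a):=\lim_{t\downarrow0}\frac1t\,\E\Big[\int_0^te^{-\beta u}\big(r(X_u,a)-\lambda\log\pi(a|X_u)\big)\rd u+e^{-\beta t}V^\pi(X_t)-V^\pi(s)\Big].
\end{equation}

\begin{proposition}[Formula for the advantage]\label{prop:adv}
Under Assumption~\ref{ass:model}, for every $\pi\in\Pi$ the function $V^\pi$ is $C^2$, the limit \eqref{eq:limit} exists, and
\begin{equation}\label{eq:adv}
A^\pi=r-\lambda\log\pi+\cL V^\pi-\beta V^\pi,\qquad\int_\A A^\pi\,\pi\,\rd\nu=0 .
\end{equation}
\end{proposition}

\begin{proof}[Proof sketch]
The function $V^\pi$ is a limit of solutions of Dirichlet problems on balls, and the limit \eqref{eq:limit} depends only on $V^\pi$ near $s$. The full proof is in Appendix~\ref{app:proof}.
\end{proof}

\begin{lemma}[Performance difference]\label{lem:pd}
Under Assumption~\ref{ass:model}, let $\pi,\hp\in\Pi$ and $\ell=\log(\hp/\pi)$. If $|A^\pi|\le CM^3$, then
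\[
\beta\big(J[\hp]-J[\pi]\big)=\av{A^\pi-\lambda\ell}_{\hp,\hp}\,.
\]
\end{lemma}

\begin{proof}
Let $g=\int_\A(A^\pi-\lambda\ell)\,\hp\,\rd\nu$, which grows at most cubically. By \eqref{eq:adv}, $g=r^{\hp}_\lambda+(\cL^{\hp}-\beta)V^\pi$. It\^o's formula shows that, under the dynamics of $\hp$,
\[
N_t=e^{-\beta t}V^\pi(s_t)+\int_0^te^{-\beta u}\big(r^{\hp}_\lambda-g\big)(s_u)\,\rd u
\]
is a local martingale. On $[0,T]$ it is dominated by $C_T\sup_{t\le T}(1+|s_t|)^3$, so it is a martingale by \eqref{eq:standard}. Letting $T\to\infty$ in $V^\pi(s)=\E^{\hp}_sN_T$ and using \eqref{eq:rate} gives
\[
V^\pi(s)=V^{\hp}(s)-\E^{\hp}_s\int_0^\infty e^{-\beta t}g(s_t)\,\rd t .
\]
Integrate against $\beta\rho_0$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

Fix $\pi^*\in\Pi$. In \cite{HQZZ} it is an optimal policy, but the proofs below work for any choice. Write $\av{f}_*=\av{f}_{\pi^*,\pi^*}$ and
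\[
\cE[\pi]:=J[\pi^*]-J[\pi]+\frac\lambda\beta\int_\St\mathrm{KL}\big(\pi^*(\cdot|s)\,\|\,\pi(\cdot|s)\big)\rho^{\pi^*}(\rd s)
=J[\pi^*]-J[\pi]+\frac\lambda\beta\av{\log(\pi^*/\pi)}_* .
\]
This quantity is finite by \eqref{eq:moment}.

\subsection{A one-step inequality}

The next lemma describes the effect of moving $\log\pi$ by approximately $hq$, for a step $h$ and a direction $q$.

\begin{lemma}[One step]\label{lem:step}
Under Assumption~\ref{ass:model}, let $\pi,\hp\in\Pi$, $A=A^\pi$ and $\ell=\log(\hp/\pi)$. Suppose that, for some $h>0$, $C_A,\delta\ge0$ and measurable $q$,
\begin{equation}\label{eq:hyp}
|A|\le C_AM^3,\qquad \ell^2\le\delta M^4,\qquad|\ell-hq|\le\delta M^2 .
\end{equation}
Let $\Lambda$ be an upper bound for $\av{M^8}_*$, $\av{M^8}_{\pi,\hp}$ and $\av{M^8}_{\hp,\hp}$, and set $C_*=2(C_A+\lambda)\Lambda$. Then
\begin{equation}\label{eq:step}
\beta\cE[\hp]\le(1-\lambda h)\,\beta\cE[\pi]-\lambda h\av{q-A}_*-h\av{Aq}_{\pi,\hp}+C_*\delta .
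\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:pd}, applied to the pairs $(\pi,\pi^*)$ and $(\pi,\hp)$, gives
\begin{equation}\label{eq:two}
\beta\cE[\pi]=\av{A}_*,\qquad
\beta\big(\cE[\pi]-\cE[\hp]\big)=\lambda\av{\ell}_*+\av{A-\lambda\ell}_{\hp,\hp}\,.
\end{equation}
At every point $(s,a)$ we have the identity
\begin{equation}\label{eq:key}
(A-\lambda\ell)\,\hp=A\ell\,\pi+\big[A\pi-\lambda(\hp-\pi)\big]+A\,(\hp-\pi-\ell\pi)-\lambda\,(\pi-\hp+\ell\hp).
\end{equation}
The square bracket has zero integral in $a$, by \eqref{eq:adv}. The last two parentheses are the first-order Taylor remainders of the exponential function between $\log\pi$ and $\log\hp$, one from each endpoint. Each therefore lies in $[0,\frac12\ell^2(\pi+\hp)]$. Since $(|A|+\lambda)\ell^2\le(C_A+\lambda)\delta M^8$, integrating \eqref{eq:key} against $\nu\otimes\rho^{\hp}$ yields
\[
\beta\big(\cE[\pi]-\cE[\hp]\big)\ge\lambda\av{\ell}_*+\av{A\ell}_{\pi,\hp}-(C_A+\lambda)\Lambda\delta .
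\]
By \eqref{eq:hyp}, replacing $\ell$ with $hq$ on the right costs at most another $(C_A+\lambda)\Lambda\delta$. Finally, $\av{q}_*=\beta\cE[\pi]+\av{q-A}_*$ by \eqref{eq:two}.
\end{proof}

\subsection{The policy gradient flow}

Let $(\pi^\tau)_{\tau\ge0}\subseteq\Pi$ be a classical solution of $\partial_\tau\pi^\tau=A^\tau\pi^\tau$, where $A^\tau=A^{\pi^\tau}$.

\begin{assumption}\label{ass:flow}
For each $T>0$, the family $(\pi^\tau)_{\tau\le T}$ is uniform. There are a constant $C_T$ and a nondecreasing function $\omega_T$ with $\omega_T(0+)=0$ such that, for $\tau,\tau'\le T$,
\[
|A^\tau|\le C_TM^2,\qquad|A^\tau-A^{\tau'}|\le\omega_T(|\tau-\tau'|)\,M^2 .
\]
\end{assumption}

\begin{theorem}[{Convergence of the flow; \cite[Theorem 4.2]{HQZZ}}]\label{thm:flow}
Under Assumptions~\ref{ass:model} and~\ref{ass:flow}, $\cE[\pi^T]\le e^{-\lambda T}\cE[\pi^0]$ for every $T>0$.
\end{theorem}

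\begin{proof}
Let $h=T/N$ for an integer $N\ge\lambda T$, and let $0\le\tau\le T-h$. Since $\log(\pi^{\tau+h}/\pi^\tau)=\int_\tau^{\tau+h}A^u\,\rd u$, Lemma~\ref{lem:step} applies with $q=A=A^\tau$ and $\delta=C_T^2h^2+h\,\omega_T(h)$. The constant $C_*$ is independent of $\tau$ and $N$. As $Aq\ge0$,
\[
\cE[\pi^{\tau+h}]\le(1-\lambda h)\cE[\pi^\tau]+C_*\delta/\beta .
\]
Hence $\cE[\pi^T]\le(1-\lambda T/N)^N\cE[\pi^0]+C_*N\delta/\beta$, and $N\delta\to0$ as $N\to\infty$.
\end{proof}

\subsection{Discrete parametrized updates}

Let $(\pi^\theta)_{\theta\in\Theta}\subseteq\Pi$ with $\Theta\subseteq\R^p$, and consider
\[
\theta^{(n+1)}=\theta^{(n)}+\dta\,w^{(n)},\qquad\pi^{(n)}=\pi^{\theta^{(n)}},\qquad A^{(n)}=A^{\pi^{(n)}},
\]
for arbitrary vectors $w^{(n)}\in\R^p$. Let $\widehat A^{(n)}$ be a measurable estimate of $A^{(n)}$. In \cite{HQZZ} it is obtained by substituting a critic for $V^{\pi^{(n)}}$ in \eqref{eq:adv}. The critic error and the regression error are
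\[
\ve_A^{(n)}=\widehat A^{(n)}-A^{(n)},\qquad
\veb^{(n)}=w^{(n)\top}\nabla_\theta\log\pi^{(n)}-\widehat A^{(n)} .
\]
We abbreviate $\av{f}_n=\av{f}_{\pi^{(n)},\pi^{(n+1)}}$.

\begin{assumption}\label{ass:disc}
There are $\Theta_0\subseteq\Theta$, $C_0\ge1$ and $K,\mu,\ve_1,\ve_2>0$ such that the following hold for all $n\ge0$.
\begin{enumerate}
\item The segment $[\theta^{(n)},\theta^{(n+1)}]$ lies in $\Theta_0$, and the family $(\pi^\theta)_{\theta\in\Theta_0}$ is uniform. At points of $\Theta_0$, $\log\pi^\theta$ is twice differentiable in $\theta$, with $|\nabla_\theta\log\pi^\theta|+\|\nabla^2_\theta\log\pi^\theta\|\le C_0M^2$.
\item $|w^{(n)}|\le K$ and $|\ve_A^{(n)}|+|\veb^{(n)}|\le C_0M^3$.
\item $|\av{\ve_A^{(n)}}_*|\le\ve_1$ and $|\av{\veb^{(n)}}_*|\le\ve_1$.
\item $\av{|\ve_A^{(n)}|^2+|\veb^{(n)}|^2}_n\le\ve_2$.
\item The Fisher matrix $F_n=\av{\nabla_\theta\log\pi^{(n)}(\nabla_\theta\log\pi^{(n)})^\top}_n$ satisfies $w^{(n)\top}F_nw^{(n)}\ge\mu|w^{(n)}|^2$.
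\end{enumerate}
\end{assumption}

\begin{theorem}[{Convergence of the updates; \cite[Theorem 4.3]{HQZZ}}]\label{thm:main}
Under Assumptions~\ref{ass:model} and~\ref{ass:disc}, there is $\dta_0>0$, independent of $n$ and $\dta$, with the following property. If $0<\dta\le\dta_0$ and $\lambda\dta\le1$, then for all $n\ge0$,
\begin{equation}\label{eq:main}
\cE[\pi^{(n)}]\le(1-\lambda\dta)^n\,\cE[\pi^{(0)}]+\frac{2\ve_1}{\beta}+\frac{\ve_2}{\lambda\beta}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $n$ and write $h=\dta$, $w=w^{(n)}$, $A=A^{(n)}$, $q=w^\top\nabla_\theta\log\pi^{(n)}$ and $\ve=q-A=\ve_A^{(n)}+\veb^{(n)}$. Conditions 1 and 2 give
\[
|A|\le|q|+|\ve|\le C_0(K+1)M^3 .
\]
Taylor's theorem on the segment shows that $\ell=\log(\pi^{(n+1)}/\pi^{(n)})$ satisfies
\[
|\ell|\le C_0h|w|M^2,\qquad|\ell-hq|\le C_0h^2|w|^2M^2 .
\]
So Lemma~\ref{lem:step} applies with $\delta=C_0^2h^2|w|^2$. By \eqref{eq:moment}, $C_*$ can be chosen independently of $n$ and $h$.

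Condition 3 gives $|\av{\ve}_*|\le2\ve_1$. Since $2Aq=q^2+A^2-\ve^2$, conditions 4 and 5 give $\av{Aq}_n\ge\frac\mu2|w|^2-\ve_2$. Therefore \eqref{eq:step} becomes
\begin{equation}\label{eq:rec}
\beta\cE[\pi^{(n+1)}]\le(1-\lambda h)\,\beta\cE[\pi^{(n)}]+h(2\lambda\ve_1+\ve_2)-h|w|^2\Big(\frac\mu2-C_*C_0^2h\Big).
\end{equation}
For $h\le\dta_0:=\mu/(2C_*C_0^2)$ the last term can be dropped. Iterating, and using $\sum_{k\ge0}(1-\lambda h)^k=1/(\lambda h)$, we obtain \eqref{eq:main}.
\end{proof}

\begin{remark}[Degenerate Fisher matrix]
Without condition 5, inequality \eqref{eq:rec} still holds with $\mu=0$. Then \eqref{eq:main} holds for all $0<\dta\le1/\lambda$ with the extra term $C_*C_0^2K^2\dta/(\lambda\beta)$. This recovers the variant in \cite[Remark 4.4]{HQZZ}.
\end{remark}

\section{Conclusion}

Both convergence theorems of \cite{HQZZ} follow from one inequality between two policies. That inequality needs only the performance difference lemma and Taylor's theorem for the exponential function. The dynamics enter through a moment bound and local regularity of the value function, and the parametrization enters only through one expansion of $\log\pi^\theta$. The policy gradient formulas and the bounds on derivatives of the value function proved in \cite{HQZZ} are not needed for convergence, and we have not reproved them.

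\begin{thebibliography}{99}

\bibitem{AKLM} A. Agarwal, S. M. Kakade, J. D. Lee and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{J. Mach. Learn. Res.} 22(98):1--76, 2021.

\bibitem{CHS} S. Cayci, N. He and R. Srikant. Convergence of entropy-regularized natural policy gradient with linear function approximation. arXiv:2106.04096.

\bibitem{GT} D. Gilbarg and N. S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Second edition, Springer, 1983.

\bibitem{HQZZ} M. Hernandez, X. Qing, M. Zhou and Y. Zhu. Continuous-time policy gradient from discrete data: Convergence analysis and model-free algorithms. arXiv:2610.28580, 2026.

\bibitem{HWZ} Y.-J. Huang, Z. Wang and Z. Zhou. Convergence of policy iteration for entropy-regularized stochastic control problems. arXiv:2209.07059.

\bibitem{JZ} Y. Jia and X. Y. Zhou. q-Learning in continuous time. \emph{J. Mach. Learn. Res.} 24(161):1--61, 2023.

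\bibitem{Kakade} S. M. Kakade. A natural policy gradient. \emph{Advances in Neural Information Processing Systems} 14:1531--1538, 2001.

\bibitem{KL} S. M. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. \emph{Proceedings of the 19th International Conference on Machine Learning}, 267--274, 2002.

\bibitem{KLSSZ} B. Kerimkulov, J.-M. Leahy, D. \v{S}i\v{s}ka, \L. Szpruch and Y. Zhang. A Fisher--Rao gradient flow for entropy-regularised Markov decision processes in Polish spaces. arXiv:2310.02951.

\bibitem{Lan} G. Lan. Policy mirror descent for reinforcement learning: Linear convergence, new sampling complexity, and generalized problem classes. arXiv:2102.00135.

\bibitem{Mao} X. Mao. \emph{Stochastic Differential Equations and Applications}. Second edition, Horwood, 2008.

\bibitem{SSZ} D. Sethi, D. \v{S}i\v{s}ka and Y. Zhang. Entropy annealing for policy mirror descent in continuous time and space. \emph{SIAM J. Control Optim.} 63(4):3006--3041, 2025.

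\bibitem{TWZ} H. V. Tran, Z. Wang and Y. P. Zhang. Policy iteration for exploratory Hamilton--Jacobi--Bellman equations. arXiv:2406.00612.

\bibitem{WZZ} H. Wang, T. Zariphopoulou and X. Y. Zhou. Reinforcement learning in continuous time and space: A stochastic control approach. \emph{J. Mach. Learn. Res.} 21(198):1--34, 2020.

\bibitem{YDT} W. Yu, Q. Du and W. Tang. A proximal gradient algorithm for entropy-regularized stochastic control: A convergence rate analysis. arXiv:2612.14350, 2026.

\bibitem{ZTY} H. Zhao, W. Tang and D. D. Yao. Policy optimization for continuous reinforcement learning. \emph{Advances in Neural Information Processing Systems} 36:13637--13663, 2023.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Comparison of assumptions}

Our hypotheses follow from those of \cite{HQZZ}, so Theorems~\ref{thm:flow} and~\ref{thm:main} contain the original statements.

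Parts (i) and (ii) of Assumption~\ref{ass:model}, and the moment of $\rho_0$, are included in their Assumption 1 up to the values of constants. They require $b^\pi,\sigma^\pi,r^\pi_\lambda$ to be $C^2$, which implies local Lipschitz continuity. Their discount condition is $2\nu_\pi+\kappa_\pi<\beta$. Here $\kappa_\pi$ denotes the rate in the classical moment bound \eqref{eq:rate}, and $\nu_\pi\ge0$ is a growth rate for the derivative of the stochastic flow. We keep only $\kappa_\pi<\beta$. We also drop their bounds on derivatives of the averaged coefficients and their Lipschitz conditions on the densities.

Assumption~\ref{ass:flow} is part of their Assumption 3, because $\partial_\tau\log\pi^\tau=A^\tau$ along the flow.

In Assumption~\ref{ass:disc}, the segment condition and the Hessian bound are their Assumption 4(1). The score bound and the uniformity come from their Assumption 2 on the compact set $\Theta_0$. Conditions 2--5 are their Assumption 4(2)--(5).

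\subsection{Proof of Proposition~\ref{prop:adv}}\label{app:proof}

We use two facts from linear elliptic theory \cite[Theorem 6.14 and Corollary 6.3]{GT}; for $d=1$ they are elementary. Let $B$ be an open ball, and let $L$ be a uniformly elliptic second-order operator with nonpositive zeroth-order coefficient. Suppose that its coefficients and $f$ belong to $C^{1/2}(\overline B)$.
\begin{enumerate}
\item[(E1)] There is $u\in C^{2,1/2}(\overline B)$ with $Lu=f$ in $B$ and $u=0$ on $\partial B$.
\item[(E2)] If $\overline{B'}\subset B$ is a smaller closed ball, every $u\in C^{2,1/2}(\overline B)$ with $Lu=f$ satisfies
\[
\|u\|_{C^{2,1/2}(\overline{B'})}\le C\big(\sup_B|u|+\|f\|_{C^{1/2}(\overline B)}\big),
\]
where $C$ depends only on $L$, $B$ and $B'$.
\end{enumerate}

\begin{proof}
\emph{Step 1: regularity and centering.}
By (E1), there is $u_R$ with $(\cL^\pi-\beta)u_R=-r^\pi_\lambda$ in $\{|s|<R\}$ and zero boundary values. It\^o's formula up to the exit time $T_R$ from this ball gives
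\[
u_R(s)=\E^\pi_s\int_0^{T_R}e^{-\beta t}r^\pi_\lambda(s_t)\,\rd t .
\]
By \eqref{eq:rate}, $|u_R(s)|\le C(1+|s|)^2$ uniformly in $R$. Since $T_R\to\infty$, dominated convergence gives $u_R\to V^\pi$ pointwise. By (E2) and the Arzel\`a--Ascoli theorem, on each fixed ball a subsequence converges in $C^2$. Hence $V^\pi\in C^2$ and
\[
r^\pi_\lambda+(\cL^\pi-\beta)V^\pi=0 .
\]
This says that the expression for $A^\pi$ in \eqref{eq:adv} has mean zero under $\pi(\cdot|s)$.

\emph{Step 2: the limit.}
Fix $(s,a)$, and choose a compactly supported $v\in C^2$ that equals $V^\pi$ near $s$. As $V^\pi$ grows at most quadratically, $|V^\pi(x)-v(x)|\le C_s|x-s|^4$ for all $x$. By \eqref{eq:standard}, replacing $V^\pi$ with $v$ changes the expectation in \eqref{eq:limit} by $O(t^2)$. After this replacement, It\^o's formula turns the expectation into $\E\int_0^te^{-\beta u}\Psi(X_u)\,\rd u$, where
\[
\Psi(x)=r(x,a)-\lambda\log\pi(a|x)+[\cL v](x,a)-\beta v(x).
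\]
The function $\Psi$ is continuous and grows at most quadratically. By \eqref{eq:standard} and dominated convergence, the limit \eqref{eq:limit} exists and equals $\Psi(s)$, which is the expression in \eqref{eq:adv}.
\end{proof}

\end{document}
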